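# Causal Stabilization of Multi-Input, Singular Control Gain Systems with Redundant Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies linear systems with a diagonal, singular control gain whose entries are exciting only as a group: in each window of length $T$ enough channels are excited, but the controller does not know beforehand which. The gains are bounded, Lipschitz and measured online. We determine the best uniform exponential rate that deterministic causal controllers can guarantee, in the worst case over Lipschitz bounds and excitation levels. It is given by a Hautus-type test in which the rank at each eigenvalue is replaced by the value of a finite-dimensional game. Suppose any $q$ channels may be silent and $d$ is the largest geometric multiplicity of the drift. Then arbitrary rates require exactly $d(q+1)$ actuators, although $d+q$ suffice with one window of preview. For real eigenvalues and $2d\le m\le(1-\varepsilon)d(q+1)$ actuators, the best contraction per window is $\sqrt{q\max(q,d)}/m$, up to constants depending on $\varepsilon$ and the square root of a logarithm. A linearized spacecraft with four thrusters in general position, any one of which may be silent, has best decay rate exactly $(\ln 2)/T$.

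## I. Introduction

Actuators that must be reoriented, recharged or shared with a sensing task are available only part of the time. A standard model is

$$\dot x=Ax+BG(t)u,\qquad G(t)=\mathrm{diag}(g_1(t),\dots,g_m(t)),\tag{1}$$

where $x\in\mathbb R^n$, $B=[b_1,\dots,b_m]$, and each gain $g_i$ may vanish on whole intervals. The gains can be measured, but their future is unknown, which rules out designs based on a backward Riccati equation.

Srikant and Akella (2009) introduced persistence filters to stabilize the single-input system. Sukumar and Akella (2014) extended the method to (1) through a block-triangular canonical form. They obtain any prescribed rate when $(A,B)$ is controllable and every $g_i$ is sufficiently smooth and persistently exciting (PE). Inputs that the canonical form does not need are declared redundant and set to zero.

Spare actuators are installed, however, because no single channel can be counted on. This raises the question studied here. *If the excited channels always form a controllable set, but that set changes from window to window, can a causal controller make use of the redundant inputs?*

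To make this precise, let $\mathcal F$ be a nonempty family of nonempty subsets of $\{1,\dots,m\}$, closed under enlargement. Let $\mathcal G(T,\mu,L)$ consist of the gains whose entries are bounded by $L$, are $L$-Lipschitz, and satisfy

$$\Big\{i:\int_t^{t+T}g_i(s)^2\,ds\ge\mu\Big\}\in\mathcal F\qquad\text{for all }t\ge0.\tag{2}$$

The main example is $\mathcal F_q=\{S:|S|\ge m-q\}$ with $0\le q<m$, which allows $q$ silent channels. The case $q=0$ is PE of every channel. We do not require $m\le n$.

A *causal controller* is any map from $(x(0),G)$ to a locally integrable input $u$ such that $u|_{[0,t]}$ depends only on $x(0)$ and $G|_{[0,t]}$. This covers every well-posed deterministic feedback, including nonlinear and dynamic laws and laws that differentiate $G$. With $T$ fixed, call $\alpha\in\mathbb R$ *attainable* if for every $\mu,L>0$ there are a causal controller and a constant $c$ such that

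$$\|x(t)\|\le c\,e^{\alpha t}\|x(0)\|\qquad\text{for all }t\ge0,\ x(0)\in\mathbb R^n,\ G\in\mathcal G(T,\mu,L).\tag{3}$$

Let $\chi$ be the infimum of the attainable exponents. Thus $\chi=-\infty$ means stabilization at every rate.

Earlier work does not determine $\chi$. Forward Riccati laws were shown by Weiss et al. (2012) to stabilize under structural conditions on the closed loop. Chaillet et al. (2008) and Chitour and Sigalotti (2010) treat constant linear feedback with one unknown scalar gain. The latter found a bound on the rate in the plane when the excitation is weak, whereas the bounds below hold for smooth, measured gains and for all causal controllers. Ballotta and Joseph (2026) select actuators so that the Hautus test survives a given number of faults. That condition turns out to be insufficient here.

The closest recent contribution is that of Picchiotti et al. (2026), who study the fastest stabilizing rate of discrete-time systems under arbitrary switching, a quantity also considered by Hu et al. (2015). They prove that arbitrary rates are equivalent to fixed-time stabilizability, and characterize this property by a recursion on subspaces. Our Theorem II.2 follows their pattern of isolating a direction that can be annihilated and passing to the quotient. Their setting has no excitation constraint such as (2), and their characterization gives neither the value of a finite rate nor the number of actuators required.

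Section II computes $\chi$ one eigenvalue at a time, characterizes $\chi=-\infty$, and shows that for $\mathcal F_q$ arbitrary rates take as many actuators as full replication. Section III bounds what fewer actuators can achieve. For real eigenvalues it gives nearly matching bounds in the range stated in the abstract, and two exact values. Section IV explains why observers escape these limits, Section V treats a linearized spacecraft, and Section VI concludes.

Norms are Euclidean unless stated otherwise, $\mathbb K$ denotes $\mathbb R$ or $\mathbb C$, and $\ln0=-\infty$.

## II. A Hautus Test for Causal Stabilization of Multi-Input Linear Systems

### A. Modal Transformations

Let $\lambda$ be an eigenvalue of $A$ with geometric multiplicity $d_\lambda$, and put $d_{\max}=\max_\lambda d_\lambda$. Take $\mathbb K=\mathbb R$ if $\lambda$ is real and $\mathbb K=\mathbb C$ otherwise. Let the rows of $W_\lambda\in\mathbb K^{d_\lambda\times n}$ be a basis of the left eigenspace, with $W_{\bar\lambda}=\overline{W_\lambda}$, and define

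$$V_\lambda=W_\lambda B\in\mathbb K^{d_\lambda\times m}.$$

By the test of Hautus (1969), a set $S$ of channels is controllable if and only if, for every $\lambda$, the columns of $V_\lambda$ indexed by $S$ span $\mathbb K^{d_\lambda}$.

The rows of all the $W_\lambda$ together are linearly independent. Hence each $W_\lambda$ maps $\mathbb R^n$ onto $\mathbb K^{d_\lambda}$. For the same reason, the matrices $V_\lambda$ can be assigned freely by the choice of a real $B$, subject only to $V_{\bar\lambda}=\overline{V_\lambda}$.

### B. Construction of the Contraction Factor

Associate the following game with a matrix $V=[v_1,\dots,v_m]\in\mathbb K^{d\times m}$. A player holds a vector $z\in\mathbb K^d$. In a *round*, an opponent announces distinct indices one at a time and stops as soon as the announced set belongs to $\mathcal F$. When $i$ is announced, the player adds any multiple of $v_i$ to $z$, without knowing the later announcements.

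Let $a_K$ be the infimum of the numbers $a$ such that, from every initial $z$, the player can guarantee a norm at most $a\|z\|$ after $K$ rounds. Then $a_K\le1$ and $a_{K+K'}\le a_Ka_{K'}$. The *contraction factor*

$$\theta(V)=\lim_{K\to\infty}a_K^{1/K}=\inf_Ka_K^{1/K}\in[0,1]$$

therefore exists. It does not depend on the norm, the coordinates or nonzero scalings of the columns.

Below, $\pi$ denotes a nonempty initial segment of the announcements in a $K$-round play, and $i(\pi)$ is its last entry.

**Lemma II.1.**

*(a) $\theta(PV)\le\theta(V)$ for every linear surjection $P$ onto a nonzero space.*

*(b) $\theta(V)<1$ if and only if $\{v_i:i\in S\}$ spans $\mathbb K^d$ for every $S\in\mathcal F$.*

*(c) For $a>a_K$ there are row vectors $f_\pi$ such that, for every $K$-round play,*

$$M=I+\sum_\pi v_{i(\pi)}f_\pi\quad\text{satisfies}\quad\|M\|\le\sqrt d\,a,\tag{4}$$

*where the sum is over the initial segments of that play.*

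*(d) $\theta$ is upper semicontinuous in $V$.*

*Proof.* For (a), lift the initial vector through a right inverse of $P$, play in $\mathbb K^d$, and project.

For (b), suppose every $S\in\mathcal F$ spans, and let the player project orthogonally onto $v_i^\perp$. A vector whose norm is preserved over a round is orthogonal to a spanning set, so it is zero. There are finitely many rounds, and thus $a_1<1$. If some $S\in\mathcal F$ does not span, the opponent plays inside $S$, and the component of $z$ orthogonal to these columns never changes.

For (c), fix a strategy with guarantee $a$ from each standard basis vector. Let the $j$th entry of $f_\pi$ be the multiple that the $j$th strategy selects after $\pi$. Every column of $M$ then has norm at most $a$.

For (d), the same rows $f_\pi$ give $a_K(V')\le2\sqrt d\,a$ for all $V'$ near $V$. Hence $\limsup_{V'\to V}\theta(V')\le(2\sqrt d\,a_K(V))^{1/K}$, and we let $K\to\infty$. ∎

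### C. Feedback Law Design

**Theorem II.1.** *For the dynamics (1), every family $\mathcal F$ as above and every $T>0$,*

$$\chi=\max_\lambda\Big\{\operatorname{Re}\lambda+\frac1T\ln\theta(V_\lambda)\Big\},\tag{5}$$

*the maximum being over the eigenvalues of $A$. In particular, $\chi<0$ if and only if $e^{T\operatorname{Re}\lambda}\theta(V_\lambda)<1$ for all $\lambda$. Every $\alpha>\chi$ is attained by a sampled-data feedback that is linear in the state, uses no derivative of $G$, and whose input also satisfies a bound of the form (3).*

**Note II.1.** The sizes of the Jordan blocks do not enter (5). Also, by Lemma II.1(b), if $A$ has no eigenvalue with positive real part and every $S\in\mathcal F$ is a controllable set, then $\chi<0$.

*Proof.* We first construct the controller and then show that no controller does better.

*Step 1: each window yields a round.* Given $\mu$ and $L$, put

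$$g_*=\sqrt{\frac{\mu}{2T}},\qquad h=\min\Big\{\frac{\mu}{2L^2},\frac{g_*}{2L},\frac T2\Big\}.$$

In the window $[kT,(k+1)T]$, say that channel $i$ *fires* at the first time $\tau\in[kT,(k+1)T-h]$ at which $|g_i(\tau)|\ge g_*$. The last $h$ time units contribute at most $\mu/2$ to the integral in (2), so every channel counted in (2) fires. After firing, $|g_i|\ge g_*/2$ on $[\tau,\tau+h]$.

List the channels in order of firing, break ties by index, and stop when the listed set belongs to $\mathcal F$. This produces one round per window, revealed causally.

Let $\mathcal R_i=\mathrm{span}\{b_i,Ab_i,\dots\}$. For $w\in\mathcal R_i$ choose a bounded scalar function $\omega_i[w]$ on $[0,h]$, depending linearly on $w$, with

$$\int_0^he^{-As}b_i\,\omega_i[w](s)\,ds=w.$$

Consider a block of $K$ windows starting at $t_0$. If channel $i$ fires at $\tau$, the input

$$u_i(t)=\frac{\omega_i[e^{A(\tau-t_0)}w](t-\tau)}{g_i(t)},\qquad\tau\le t\le\tau+h,\tag{6}$$

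adds exactly $w$ to $e^{-A(t-t_0)}x(t)$. Its denominator is at least $g_*/2$ in modulus. Inputs on different channels superpose, so overlaps are harmless.

Suppose real matrices $F_\pi$ with range in $\mathcal R_{i(\pi)}$ are given. After the announcements $\pi$, apply (6) with $w=F_\pi x(t_0)$, and set the inputs to zero otherwise. Then

$$x(t_0+KT)=e^{AKT}\Big(I+\sum_\pi F_\pi\Big)x(t_0).\tag{7}$$

Within the block, $x$ and $u$ are bounded by a constant times $\|x(t_0)\|$.

*Step 2: choice of $F_\pi$.* Fix $\lambda$. Let $X$ be its generalized eigenspace, $\Pi_\lambda$ the spectral projection onto $X$, and $N=(A-\lambda I)|_X$. The map $W_\lambda:X\to\mathbb K^{d_\lambda}$ is onto, with kernel $NX$. Let $Z$ be a right inverse. Since $W_\lambda\Pi_\lambda=W_\lambda$, the columns $v_i$ of $V_\lambda$ satisfy

$$\Pi_\lambda b_i-Zv_i\in NX.\tag{8}$$

Because $N^kX=\mathrm{range}(N^kZ)+N^{k+1}X$, there are subspaces $Y_k\subset\mathrm{range}(N^kZ)$ with $N^kX=Y_k\oplus N^{k+1}X$. Thus $X=\bigoplus_{k\ge0}Y_k$. Choose linear maps $\sigma_k:X\to\mathbb K^{d_\lambda}$ that vanish on $Y_j$ for $j\ne k$ and satisfy $N^kZ\sigma_ky=y$ for $y\in Y_k$. None of these choices depends on $K$.

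With the rows $f_\pi$ of Lemma II.1(c) for $V_\lambda$, define

$$F_\pi^\lambda=\sum_kN^k\Pi_\lambda b_{i(\pi)}\,f_\pi\sigma_k,\qquad F_\pi=\sum_\lambda F_\pi^\lambda\Pi_\lambda.$$

We use real data at real eigenvalues and conjugate data at conjugate eigenvalues, so $F_\pi$ is real. Its range lies in $\mathcal R_{i(\pi)}$ because $N^k\Pi_\lambda$ is a polynomial in $A$.

For $y\in Y_k$, equations (4) and (8) give

$$e^{AKT}\Big(I+\sum_\pi F_\pi\Big)y\equiv e^{\lambda KT}N^kZM\sigma_ky\pmod{N^{k+1}X}.\tag{9}$$

The matrices in (7) therefore preserve each generalized eigenspace and are simultaneously block triangular on it. Their diagonal blocks have norm at most $c_0e^{KT\operatorname{Re}\lambda}\|M\|$, with $c_0$ independent of $K$.

Let $\alpha>\beta$, with $\beta$ larger than the right side of (5). By (4), we can choose $K$ and the rows $f_\pi$ so that all diagonal blocks, for all $\lambda$, have norm at most $e^{\beta KT}$. For this $K$, only finitely many matrices occur in (7). On each $X$ use the norm $\sum_k\epsilon^k\|y_k\|$, where $y_k\in Y_k$. For small $\epsilon>0$, all these matrices have norm at most $e^{\alpha KT}$. Repeating the construction on successive blocks proves (3), and the same bound for $u$.

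*Step 3: optimality.* Fix $\lambda$, $\mu>0$ and $0<T'<T$, and let $\delta=\min\{T',T-T'\}/m$. Choose a smooth function $\phi$ supported in $(0,\delta)$ with $\int\phi^2=\mu$, and let $L$ bound $|\phi|$ and $|\dot\phi|$.

Encode an infinite sequence of rounds, numbered $k=0,1,\dots$, as follows. If $i$ is the $j$th entry of round $k$, place a copy of $\phi$ in $g_i$ on $[kT'+(j-1)\delta,\ kT'+j\delta]$. All gains vanish elsewhere. Every interval of length $T$ contains some $[kT',kT'+m\delta]$, so $G\in\mathcal G(T,\mu,L)$.

For $z=e^{-\lambda t}W_\lambda x$ we have

$$\dot z=e^{-\lambda t}\sum_ig_iu_iv_i.$$

During a pulse of $g_i$, the vector $z$ changes by a multiple of $v_i$. By causality, that multiple depends only on $x(0)$ and the announcements so far. Every $z(0)$ equals $W_\lambda x(0)$ for a real $x(0)$ with norm at most a constant times $\|z(0)\|$.

A controller satisfying (3) on this class is thus a strategy in the game, and it gives $a_K\le c_1e^{(\alpha-\operatorname{Re}\lambda)KT'}$ for all $K$. Consequently

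$$\alpha\ge\operatorname{Re}\lambda+\frac1{T'}\ln\theta(V_\lambda).\tag{10}$$

An attainable $\alpha$ satisfies (10) for every $T'<T$, which completes the proof. ∎

**Note II.2.** Inequality (10) holds on one fixed class. It uses only $\mathcal C^\infty$ gains with bounded derivatives of every order and with at most one channel active at a time. The obstruction is the lack of preview. If every $S\in\mathcal F$ is controllable and the set $S$ that will fire in the coming window is known, write $-x(t_0)=\sum_{i\in S}w_i$ with $w_i\in\mathcal R_i$. Then (6) brings the state to zero in that window.

### D. Stabilization at Arbitrary Rates

Call a set of indices *unavoidable* if it meets every member of $\mathcal F$. For $\mathcal F_q$, this means that it has at least $q+1$ elements.

**Theorem II.2.** *We have $\theta(V)=0$ if and only if there are subspaces $0=E_0\subset E_1\subset\dots\subset E_d=\mathbb K^d$, with $\dim E_k=k$, such that each of the sets*

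$$\{i:v_i\in E_k\setminus E_{k-1}\},\qquad k=1,\dots,d,\tag{11}$$

*is unavoidable. Hence $\chi=-\infty$ if and only if every $V_\lambda$ has this property. In that case, on each class $\mathcal G(T,\mu,L)$, a causal linear controller brings the state to zero by time $n\,d_{\max}T$.*

*Proof.* Suppose the subspaces exist and $z\in E_k$. Every round contains an index from the $k$th set in (11), and the player uses it to move into $E_{k-1}$. The vector vanishes after $d$ rounds.

If this holds for every $V_\lambda$, the construction in Lemma II.1(c) gives $M=0$ with $K=d_{\max}$. The diagonal blocks in (9) then vanish, so any product of $n$ matrices from (7) is zero.

Conversely, suppose there is no line $E$ for which $\{i:0\ne v_i\in E\}$ is unavoidable. Choose $\delta\in(0,1]$ so that no unit vector lies at distance less than $\delta$ from two distinct lines spanned by columns of $V$. For $z\ne0$, the set

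$$\{i:\mathrm{dist}(z,\mathbb Kv_i)<\delta\|z\|\}$$

is empty or is the index set of one line. Some $S\in\mathcal F$ is therefore disjoint from it.

If the current round is unfinished, $S$ contains an index not yet announced, because $\mathcal F$ is closed under enlargement. The opponent announces it, and the new vector has norm at least $\delta\|z\|$. A round has at most $m$ moves, so $\theta(V)\ge\delta^m>0$.

Thus $\theta(V)=0$ provides a suitable line $E_1$. If $d>1$, the quotient by $E_1$ again has contraction factor zero, by Lemma II.1(a). Induction on $d$ finishes the proof. ∎

The proof gives a test with no backtracking: find an unavoidable set of nonzero parallel columns, factor out their line, and repeat. For $\mathcal F_0$ the test reduces to full row rank, which recovers the arbitrary-rate conclusion of Sukumar and Akella (2014) for Lipschitz gains. In general it says that a triangular assignment of actuators to directions is necessary as well as sufficient.

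**Corollary II.1.** *Let $\mathcal F=\mathcal F_q$. There is a matrix $B$ with $m$ columns and $\chi=-\infty$ if and only if*

$$m\ge d_{\max}(q+1).$$

*By contrast, all sets in $\mathcal F_q$ can be made controllable if and only if $m\ge d_{\max}+q$.*

*Proof.* The sets (11) are disjoint, which gives necessity in the first statement. For sufficiency, let each $V_\lambda$ contain $q+1$ copies of a basis. In the second statement, $m-q$ columns can span only if $m-q\ge d_\lambda$, and Vandermonde matrices $V_\lambda$ show that this is enough. ∎

## III. Stabilization with Fewer Actuators

Throughout this section $\mathcal F=\mathcal F_q$ with $1\le q<m$. Since the $V_\lambda$ can be assigned freely, (5) reduces optimal actuator placement to minimizing $\theta(V)$ over $d\times m$ matrices.

### A. Normalization of the Input Directions

The following lemma is a form of the radial isotropic position of Barthe (1998) and Forster (2002). We include the standard argument because a quotient must be taken first.

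**Lemma III.1.** *For every $V\in\mathbb K^{d\times m}$ there is a linear surjection $P:\mathbb K^d\to\mathbb K^{d'}$, $d'\ge1$, such that the $m'$ nonzero columns of $PV$, scaled to unit vectors $\hat v_i$, satisfy*

$$\sum_i\hat v_i\hat v_i^*=\frac{m'}{d'}I,\qquad\frac{m'}{d'}\le\frac md.$$

*Proof.* Among the nonzero quotients, minimize $\kappa'=m'/d'$, and among the minimizers take one of least dimension. If $m'=0$ there is nothing to prove. Otherwise, denote its nonzero columns by $v_i$. A subspace of dimension $0<k<d'$ contains fewer than $\kappa'k$ of them, since otherwise the further quotient would contradict the choice.

We claim that $\Phi(R)=\sum_i\ln\|Rv_i\|$ attains a minimum on $\{|\det R|=1\}$. Consider a sequence in this set with $\|R\|\to\infty$. Up to a unitary factor on the left, write

$$R=\mathrm{diag}(e^{s_1},\dots,e^{s_{d'}})\,O,\qquad s_1\le\dots\le s_{d'},\quad\sum_ks_k=0,$$

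with $O$ unitary. Pass to a subsequence along which $O\to O_\infty$. Let $k(i)$ be the position of the last nonzero entry of $O_\infty v_i$, and let $m_k$ count the indices with $k(i)\le k$. Then $m_k<\kappa'k$ for $0<k<d'$. Far enough along the subsequence, summation by parts gives

$$\Phi(R)+\mathrm{const}\ge\sum_is_{k(i)}=\sum_{k=1}^{d'-1}(\kappa'k-m_k)(s_{k+1}-s_k)\longrightarrow\infty.$$

This proves the claim.

At a minimizer $R$, differentiate $\Phi(e^{tH}R)$ at $t=0$ for traceless self-adjoint $H$. With $\hat v_i=Rv_i/\|Rv_i\|$, this gives $\sum_i\hat v_i^*H\hat v_i=0$. Hence $\sum_i\hat v_i\hat v_i^*$ is a multiple of the identity, and its trace is $m'$. ∎

### B. Bounds on the Contraction Factor

**Theorem III.1.** *Suppose that $\Delta=d(q+1)-m>0$.*

*(a) Every real or complex $d\times m$ matrix $V$ satisfies*

$$\theta(V)^2\ge\prod_{k=q+1}^m\Big(1-\frac m{dk}\Big)>0.$$

*(b) Every real $d\times m$ matrix $V$ satisfies*

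$$\theta(V)^{-2}\le1+\frac{8\,d\,m^2\min(q,d)}{\Delta^2}.$$

*(c) If $m\ge2d$, some real $d\times m$ matrix $V$ satisfies*

$$\theta(V)\le\frac{12}m\Big(\sqrt{qd}+q\sqrt{2\ln(2em/q)}\Big).$$

**Note III.1.** Let $2d\le m\le(1-\varepsilon)d(q+1)$ with $0<\varepsilon<1$, and put $\rho=\sqrt{q\max(q,d)}/m\le1$. Since $\Delta\ge\varepsilon dq$, parts (b) and (c) give

$$\frac\varepsilon3\,\rho\ \le\ \inf_{V\text{ real}}\theta(V)\ \le\ 12\rho\Big(1+\sqrt{2\ln(2em/q)}\Big).$$

When $q\ln(2em/q)\le d$, part (c) improves the upper bound to $29\rho$, so the order is exact.

*Proof.* For (a) and (b), Lemmas II.1(a) and III.1 allow us to work in dimension at most $d$, with columns that are zero or of unit length, and with

$$\sum_iv_iv_i^*\preceq\kappa I,\qquad\kappa=m/d<q+1.\tag{12}$$

If at most $q$ columns are nonzero, the opponent uses only zero columns and $\theta=1$. Otherwise the opponent opens each round with all the zero columns. Let $U$ be the set of indices not yet announced. The round continues while $|U|\ge q+1$.

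*(a)* By (12), some $i\in U$ has $|v_i^*z|^2\le\kappa\|z\|^2/|U|$. After any move along this $v_i$, the squared norm is at least $(1-\kappa/|U|)\|z\|^2$. Multiplying over the round proves (a).

*(b)* Put $D=q+1-\kappa=\Delta/d$ and $\nu=\min(q,d)$. Fix $p>2\nu/D$ and set

$$H=1+\frac{4pm\kappa}D,\qquad s=\frac{\sqrt{m\kappa}}H,\qquad\xi=\frac{2s}D.$$

Let $\psi(t)=t^2$ for $|t|\le\xi$ and $\psi(t)=2\xi|t|-\xi^2$ otherwise. This function is convex, and $0\le\psi(t)\le2\xi|t|$. Define

$$J(\ell)=2\ell^Tz-\|\ell\|^2+p\sum_{i\in U}\psi(v_i^T\ell),\qquad Q(U,z)=\max\Big\{J(\ell):\sum_{i\in U}|v_i^T\ell|\le s\Big\}.$$

On the feasible set, the last term of $J$ lies between $0$ and $2p\xi s=(H-1)/H^2$. The maximum is therefore attained, and

$$Q(U,z)\le\|z\|^2+\frac{H-1}{H^2}.\tag{13}$$

Normalize $\|z\|=1$ at the start of the round. By (12) and the Cauchy–Schwarz inequality, $\ell=z/H$ is feasible. Thus initially

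$$Q(U,z)\ge\frac2H-\frac1{H^2}.\tag{14}$$

We claim that, while $|U|\ge q+1$, every maximizer $\ell$ satisfies $v_i^T\ell=0$ for some $i\in U$. The argument perturbs $\ell$ within a constraint, in the spirit of Beck and Fiala (1981).

Suppose that none of these products vanishes. At most $s/\xi=D/2$ indices in $U$ have $|v_i^T\ell|\ge\xi$. Take any $q+1$ members of $U$, delete those of this kind, and call the remainder $U'$. The matrix $\Gamma=\sum_{i\in U'}v_iv_i^T$ has trace at least $\kappa+D/2$, largest eigenvalue at most $\kappa$, and rank at most $\nu+1$. Its second largest eigenvalue is therefore at least $D/(2\nu)>1/p$.

In the plane of two leading eigenvectors of $\Gamma$, choose a unit vector $w$ orthogonal to $\sum_{i\in U}\mathrm{sgn}(v_i^T\ell)v_i$. For small $t>0$, replacing $\ell$ by $\ell\pm tw$ changes no sign, so it leaves $\sum_{i\in U}|v_i^T\ell|$ unchanged. Both points are feasible. The terms of $J$ indexed by $U'$ are quadratic near $\ell$, and those indexed by $U\setminus U'$ are convex. Hence

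$$J(\ell+tw)+J(\ell-tw)-2J(\ell)\ge2t^2\big(p\,w^T\Gamma w-1\big)>0.$$

This contradicts maximality and proves the claim.

The opponent announces an index $i$ with $v_i^T\ell=0$. Whatever the player does, $\ell^Tz$ is unchanged. Removing $i$ from $U$ affects neither $J(\ell)$ nor the feasibility of $\ell$. Thus $Q$ never decreases during the round, and (13) and (14) give $\|z\|^2\ge1/H$ at its end. Repeating this in each round gives $\theta^2\ge1/H$. Letting $p\downarrow2\nu/D$ proves (b).

*(c)* We use a spread representation in the sense of Kashin; see Lyubarskii and Vershynin (2010). Put

$$\mathsf X=\min_{\|y\|=1}\|V^Ty\|_1,\qquad\mathsf Y=\max_{|S|=q}\ \max_{\pm}\Big\|\sum_{i\in S}\pm v_i\Big\|.$$

The convex set $V[-1,1]^m$ has support function $\|V^Ty\|_1$, so it contains the ball of radius $\mathsf X$. If $\mathsf X>0$, the player begins a round by writing $z=\sum_ic_iv_i$ with $|c_i|\le\|z\|/\mathsf X$, and subtracts $c_iv_i$ when $i$ is announced. Only $q$ terms remain, so $\theta(V)\le\mathsf Y/\mathsf X$.

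Let $V$ have independent standard Gaussian entries. The min–max inequality of Gordon (1985) states that, for a compact subset $\mathcal S$ of the unit sphere of $\mathbb R^m$,

$$\mathbb E\min_{\|y\|=1}\max_{w\in\mathcal S}y^TVw\ge\mathbb E\max_{w\in\mathcal S}\gamma_m^Tw-\mathbb E\|\gamma_d\|,$$

where $\gamma_k$ is a standard Gaussian vector in $\mathbb R^k$. Taking $\mathcal S=m^{-1/2}\{\pm1\}^m$ gives

$$\mathbb E\mathsf X\ge m\sqrt{2/\pi}-\sqrt{md}\ge m/12.$$

The variable $\mathsf Y$ is a maximum of at most $(2em/q)^q$ variables distributed as $\sqrt q\,\|\gamma_d\|$. Gaussian concentration gives $\mathbb Ee^{t\|\gamma_d\|}\le e^{t\sqrt d+t^2/2}$ for $t>0$. Bounding the maximum of the exponentials by their sum and optimizing in $t$ yields

$$\mathbb E\mathsf Y\le\sqrt{qd}+q\sqrt{2\ln(2em/q)}.$$

Since $\mathsf X>0$ almost surely, some realization has $\mathsf Y/\mathsf X\le\mathbb E\mathsf Y/\mathbb E\mathsf X$. ∎

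### C. Two Exact Values

**Theorem III.2.** *Let $V$ be real.*

*(a) If $d=2$ and $m\le2q+1$, then $\theta(V)\ge1/2$. For $m=2q+1$, some $V$ attains equality.*

*(b) If $d\ge2$, $m=d+1$, $q=1$, and every $d$ columns are independent, then $\theta(V)=1/2$.*

*Proof.* *(a)* Appending a column with $q$ fixed cannot increase $\theta$, because each round of the larger game contains a round of the smaller one. We may therefore take $m=2q+1$. By Lemma II.1(d), it suffices to treat pairwise independent columns.

Change signs and reorder so that the angles of the columns increase within $[0,\pi)$. Extend the sequence by $v_{j+m}=-v_j$, and read announcements modulo $m$. Then $[i,j]=\det(v_i,v_j)$ is positive for $0<j-i<m$.

The map $j\mapsto j+q$ is a single cycle of odd length modulo $m$. Hence the columns can be rescaled by positive factors so that $[j,j+q]=1$ for all $j$. Since $[j,j+q+1]=[j+q+1,j+2q+1]$, we obtain

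$$[j,j+q]=[j,j+q+1]=1.\tag{15}$$

This normalization is modelled on Radon curves; see Martini and Swanepoel (2006).

The opponent keeps the announced indices in an interval $\{l,\dots,r\}$, with the latest announcement $j$ at one end. Put

$$w=v_{l+q}+v_{r+q+1},\qquad\Lambda_k=\frac{|\det(v_k,z)|}{\det(v_k,w)}.$$

A move along $v_j$ does not change $\Lambda_j$.

Suppose the round is unfinished, so that $r-l<q$. For $l-1\le k\le r+1$, the denominator $[k,l+q]+[k,r+q+1]$ is positive. Indeed, both terms are nonnegative, the first can vanish only at $k=r+1$, and the second only at $k=l-1$.

Since $r-l+2<m$, the vector $v_j$ is a positive combination of $v_{l-1}$ and $v_{r+1}$. It follows that $\max\{\Lambda_{l-1},\Lambda_{r+1}\}\ge\Lambda_j$. The opponent announces a maximizing index $k$. By (15), the resulting update of $w$ leaves $\det(v_k,w)$ unchanged. So the ratio at the latest announcement never decreases during a round.

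By (15), its denominator is $2$ when $l=r$ and $1$ when $r-l=q$. Hence $|\det(v_j,z)|$, evaluated at the latest announcement, is at worst halved in a round. The opponent opens each new round with the index that closed the previous one. Starting from a vector not parallel to the first announced column, this gives $\theta\ge1/2$.

For equality, take three lines at mutual angles of $60^\circ$, with multiplicities $q,q,1$. Every round contains two consecutive announcements on different lines, so orthogonal projections contract by $1/2$.

*(b)* Rescale so that $\sum_iv_i=0$, and identify $\mathbb R^d$ with $\mathbb R^m$ modulo constant vectors. Announcing $i$ lets the player reset the $i$th coordinate. The player moves it to the midpoint of the range that the coordinates had at the start of the round. Only one coordinate is left unmoved, so the norm $\max_iz_i-\min_iz_i$ is at least halved.

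For the lower bound, factor out $d-2$ columns and let the opponent announce these first in each round. What remains is case (a) with $q=1$. ∎

The midpoint rule in (b) is familiar from approximate consensus, where the same factor $1/2$ is known to be optimal in related network models (Függer et al., 2021).

**Corollary III.1.** *Suppose $A$ has a real eigenvalue $\lambda$ with $d_\lambda=d_{\max}=d$, and either $e^{T\lambda}\ge3d^2(q+1)$, or $d=2$ and $e^{T\lambda}\ge2$. Then the least number of actuators for which some $B$ gives $\chi<0$ is exactly $d(q+1)$. The same count holds for all sufficiently large $T$ whenever an eigenvalue of geometric multiplicity $d_{\max}$, real or not, has positive real part.*

*Proof.* Sufficiency is Corollary II.1. If $m<d(q+1)$ and $\lambda$ is real, Theorem III.1(b) gives $\theta(V_\lambda)^{-1}\le3dm<3d^2(q+1)$, and Theorem III.2(a) gives $\theta(V_\lambda)^{-1}\le2$ when $d=2$. For any $\lambda$, Theorem III.1(a) gives a positive lower bound on $\theta(V_\lambda)$ that is independent of $B$ and $T$. In each case (5) yields $\chi\ge0$. ∎

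Under these hypotheses, the last actuator changes the best exponent from a nonnegative number to $-\infty$.

## IV. Some Remarks on Observers with Redundant Sensors

Consider $\dot x=Ax+u$ and $y=G(t)Cx$, with $u$ known and $G\in\mathcal G(T,\mu,L)$. Assume that the rows of $C$ indexed by any $S\in\mathcal F$ form an observable pair with $A$.

By Step 1 in the proof of Theorem II.1, in each window every channel of some $S\in\mathcal F$ has $|g_i|\ge g_*/2$ on an interval of length $h$. The functions $C_ie^{At}x$ are analytic, so the observability Gramian over these intervals is positive definite. Compactness of the set of possible firing times makes the lower bound uniform. Classical least squares then recovers the state exactly from the preceding window.

Thus $d_{\max}+q$ sensors allow causal reconstruction in finite time, while causal control in finite time takes $d_{\max}(q+1)$ actuators. The parallel between the two designs drawn by Sukumar and Akella (2014) for individually PE gains does not extend to (2). An observer may combine its measurements after learning which channels were active, whereas a controller must commit to each action before it knows.

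## V. Spacecraft Stabilization with Spare Thrusters

The attitude dynamics of a rigid spacecraft, linearized at rest, are

$$\dot\varphi=\omega,\qquad\mathcal J\dot\omega=\sum_{i=1}^mg_i(t)u_iv_i.$$

Here $\varphi\in\mathbb R^3$ is the attitude error, $\mathcal J$ is the inertia matrix, and $v_i$ is the torque axis of thruster $i$. The only eigenvalue is $0$, with $d=3$. Taking $W_0=[\,0\ \ \mathcal J\,]$ gives $V_0=[v_1,\dots,v_m]$.

Suppose any one thruster may be silent in each window. Theorem II.1 then gives the following.

| Thrusters | Placement | Best exponent | Reason |
|---|---|---|---|
| 3 | any | $\chi=0$ | Lemma II.1(b) |
| 4 | every three axes independent | $\chi=-(\ln2)/T$ | Theorem III.2(b) |
| 5 | any | $\chi\ge-\frac1{2T}\ln\frac{243}7>-1.78/T$ | Theorem III.1(a) |
| 6 | no two axes parallel | $\chi>-\infty$ | Theorem II.2 |
| 6 | two on each of three independent axes | $\chi=-\infty$ | Theorem II.2 |

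For four thrusters in general position, the rate depends on neither the inertia nor the angles between the axes. For six, duplicating three axes outperforms every arrangement without parallel axes. These conclusions concern the linearized model only, since the gyroscopic terms of the nonlinear model offer additional ways to steer.

## VI. Concluding Remarks

When diagonal Lipschitz gains are exciting only as a group, controllability of the active channels no longer guarantees causal stabilization. The best uniform exponent is given by (5). Arbitrary rates require a triangular assignment of unavoidable sets of actuators at each eigenvalue, which takes $d_{\max}(q+1)$ actuators when any $q$ may be silent.

Three quantitative questions remain open. The first is whether the logarithm in Note III.1 is necessary. The second is the order of the best contraction factor when $d\ge3$ and $m$ is just below $d(q+1)$. The third is its order for nonreal eigenvalues, where only part (a) of Theorem III.1 provides a lower bound.
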